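\documentclass[preprint,1p,12pt]{elsarticle}

\usepackage{amssymb,amsmath}

\newcommand{\adjoint}{\mathop{\&}\nolimits}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\CI}{\mathcal{C}([0,1])}
\def\P{\ensuremath{\mathbb{P}}}
\def\Q{\ensuremath{\mathbb{Q}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{A spectral criterion for the unicity of stable models of interval-valued multi-adjoint normal logic programs with product bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-adjoint normal logic programs combine weighted rules, several implications and default negation. For finite programs on the subintervals of $[0,1]$, with product bodies and the implications of exponential interval products, Cornejo, Lobo and Medina proposed a sufficient condition for having exactly one stable model.

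This paper associates a spectral quantity $\rho(\P)$ with each such program $\P$ and proves that $\rho(\P)<1$ implies unicity. If all rules other than facts have upper weight below $1$, we obtain a characterization: $\rho(\P)\leq 1$ holds if and only if every program obtained by lowering weights in $\P$, or in a canonical double of $\P$, has exactly one stable model. Deciding this property is coNP-hard.

We also bound $\rho(\P)$ by explicit quantities attached to the rules. The resulting test contains the earlier theorem when the two body exponents of each implication agree, and it repairs that theorem in general, where we show it to fail. It also yields optimal bounds on the weights when these exponents agree.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A logic program without negation has a least model, which is taken as its meaning. This remains true in multi-adjoint logic programming~\cite{MOV}, where rules carry weights and may use different implications. Once default negation is allowed, stable models~\cite{GL} replace the least model, and there may be many of them. It is then natural to ask which programs determine exactly one. The following results are the closest to ours.
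\begin{itemize}
\item Madrid and Ojeda-Aciego~\cite{MO} gave a sufficient condition for unicity on $[0,1]$, for the product t-norm and the standard negation.
\item Cornejo, Lobo and Medina~\cite{CLM} passed to the lattice $\CI$ of subintervals of $[0,1]$ and to exponential interval products. Their hypothesis, recalled in~\eqref{eq:CLM} below, is intended to make the immediate consequence operator a contraction in the maximum norm.
\item Later work has enlarged the language~\cite{CLM2} and has placed its semantics within approximation fixpoint theory~\cite{KHS,KSHS}. We know of no published improvement of the unicity condition of~\cite{CLM}.
\item Systems of the form $x_p=w_p\prod_q(1-x_q)$, which correspond to one purely negative rule per symbol, occur in argumentation~\cite{LM}, where contraction arguments are also used~\cite{Potyka}. The scalar recursion occurs in games on random trees, for which Holroyd and Martin~\cite{HM} record the critical value $(m+1)^{m-1}/m^m$.
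\end{itemize}

The hypothesis of~\cite{CLM} has two invariance properties. It survives when weights are lowered, and it passes to the \emph{double} of the program, which has two copies of each symbol and in which negation switches between the copies. We will determine the weakest sufficient condition with these two properties for \emph{damped} programs, that is, those in which every rule other than a fact has upper weight below $1$. All our results concern the class of finite programs in the unicity theorem of~\cite{CLM}. We define a number $\rho(\P)$, a supremum of spectral radii, and prove the following.
\begin{enumerate}
\item The stable model is unique if $\rho(\P)<1$, and also if $\P$ is damped and $\rho(\P)\le1$. If $\rho(\P)>1$, lowering weights in the double produces several stable models (Theorem~\ref{th:main}). Several rules per head, positive recursion and arbitrary exponents are allowed.
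\item The number $\rho(\P)$ is controlled by products of explicit gains along the cycles that contain a negation (Theorem~\ref{th:gain}). This includes the theorem of~\cite{CLM} when each implication has equal body exponents $\gamma=\delta$. For $\gamma>\delta$ that theorem needs a further hypothesis (Example~\ref{ex:counter}), which we supply.
\item In a damped program whose exponents are all $1$, it suffices that each rule with $k\ge1$ literals has upper weight at most $(k+1)^{k-1}/k^k$, and no larger bound works. For negative bodies, \cite{CLM} requires an upper weight below $1/k$. Corollary~\ref{cor:threshold} gives the bound for general exponents.
\item Deciding whether $\rho(\P)\le1$ is coNP-hard, even for damped programs (Proposition~\ref{prop:hard}).
\end{enumerate}

Section~\ref{sec:prel} fixes the class of programs and lists the classical tools. Section~\ref{sec:sem} reduces the unicity problem to polynomial systems. Section~\ref{sec:uni} contains the results above, and Section~\ref{sec:concl} discusses what remains open.

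\section{Preliminaries}\label{sec:prel}

\subsection{Multi-adjoint normal logic programs on $\CI$}

The set $\CI=\{[a,b]\mid 0\le a\le b\le 1\}$ is ordered componentwise. For positive integers $\beta\le\alpha$ and $\delta\le\gamma$, the \emph{exponential interval product} (ei-product) is
$$
[a,b]\adjoint^{\alpha\gamma}_{\beta\delta}[c,d]=[a^\alpha c^\gamma,\,b^\beta d^\delta],
$$
and $\leftarrow^{\alpha\gamma}_{\beta\delta}$ is its adjoint implication. We write $*$ for the ei-product whose exponents are all $1$, and $\neg[a,b]=[1-b,1-a]$. As in the unicity theorem of~\cite{CLM} and the example that follows it, every ei-product is admitted, although $[1,1]$ is a two-sided unit only for $*$.

\begin{definition}
An \emph{ei-program} $\P$ is a finite family of rules
\begin{equation}\label{eq:rule}
r=\langle p\leftarrow^{\alpha\gamma}_{\beta\delta} q_1*\cdots*q_h*\neg q_{h+1}*\cdots*\neg q_k;\ [\vartheta^1,\vartheta^2]\rangle,
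\end{equation}
where $q_1,\dots,q_k$ are distinct propositional symbols and the exponents may depend on $r$. If $k=0$, the body is $[1,1]$ and $r$ is a \emph{fact}. The program is \emph{damped} if $\vartheta^2<1$ in every rule that is not a fact.
\end{definition}

Let $\Pi$ be the set of symbols of $\P$. An interpretation is a mapping $I\colon\Pi\to\CI$, and $\hat I$ is its extension to bodies. The immediate consequence operator is
$$
T_\P(I)(p)=\sup\{\vartheta\adjoint^{\alpha\gamma}_{\beta\delta}\hat I(\mathcal B)\mid\langle p\leftarrow^{\alpha\gamma}_{\beta\delta}\mathcal B;\vartheta\rangle\in\P\}.
$$
The reduct $\P_I$ results from replacing each literal $\neg q$ by the constant $\neg I(q)$. The interpretation $I$ is a \emph{stable model} if it is the least model of $\P_I$, that is, the least fix-point of $T_{\P_I}$.

For $e\in\{1,2\}$, let $\vartheta^e_q$ be the largest $\vartheta^e$ among the rules with head $q$, or $0$ if there is none. The unicity theorem of~\cite{CLM} asserts that $\P$ has exactly one stable model if every rule~\eqref{eq:rule} satisfies
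\begin{equation}\label{eq:CLM}
\lambda^2_r:=(\vartheta^2)^\beta\,\delta\Bigg(\sum_{j=1}^h(\vartheta^2_{q_j})^{\delta-1}\prod_{\substack{l\le h\\ l\ne j}}(\vartheta^2_{q_l})^\delta+(k-h)\prod_{l\le h}(\vartheta^2_{q_l})^\delta\Bigg)<1.
\end{equation}
We write $\lambda^1_r$ for the same expression with the lower weights and $\alpha,\gamma$ in place of the upper weights and $\beta,\delta$. Neither this theorem nor the existence theorem of~\cite{CLM} will be used in our proofs.

\subsection{Some notions of fix-point theory and non-negative matrices}

We denote by $\spr A$ the spectral radius of a square matrix $A$, which is continuous in $A$, and by $|A|$ its entrywise absolute value. Besides Brouwer's theorem and the analytic implicit function theorem, we need three classical tools.

\begin{itemize}
\item \emph{Knaster--Tarski theorem}~\cite{Tarski}. A monotonic self-mapping $H$ of a complete lattice has a least and a greatest fix-point. The former is below every $x$ with $H(x)\le x$, and the latter is above every $x$ with $x\le H(x)$.

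\item \emph{Perron--Frobenius theory}~\cite{BP}. A matrix $A\ge0$ has a non-negative eigenvector for $\spr A$, and $\spr A$ is the largest spectral radius of the diagonal blocks given by the strong components of its digraph. If $A$ is irreducible of order at least $2$, the eigenvector is positive. In that case, increasing entries strictly increases $\spr A$, and proper principal submatrices have strictly smaller spectral radius.

\item \emph{Brouwer degree}~\cite{Deimling}. Let $H\colon\mathbb R^n\to[0,1]^n$ be continuous. If near each of its fix-points $H$ is a contraction for some norm, then $H$ has exactly one fix-point. Indeed, $\mathrm{id}-H$ has degree $1$ on $(-1,2)^n$, and each of its zeros is isolated and has local degree $1$. See~\cite{Kellogg} for a related unicity principle.
\end{itemize}

\section{On the semantics of ei-programs}\label{sec:sem}

\subsection{Immediate consequence operator}

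We will treat the two endpoints of each interval as separate variables. The elements of $V=\Pi\times\{1,2\}$ are called \emph{ends}, and $V_e=\Pi\times\{e\}$. A point $x\in[0,1]^V$ is written $(x^1,x^2)$, with $x^e\in[0,1]^\Pi$. The interpretations are the points with $x^1\le x^2$.

A rule~\eqref{eq:rule} gives two \emph{half-rules} $a=(r,e)$, with $e\in\{1,2\}$. The head of $a$ is $(p,e)$, and its sets of \emph{positive} and \emph{negative inputs} are
$$
a^+=\{(q_j,e)\mid j\le h\},\qquad a^-=\{(q_j,3-e)\mid j>h\}.
$$
Its \emph{coefficient} and \emph{degree} are $(w_a,d_a)=((\vartheta^1)^\alpha,\gamma)$ if $e=1$, and $(w_a,d_a)=((\vartheta^2)^\beta,\delta)$ if $e=2$. For $x,y\in[0,1]^V$ we put
$$
f_a(x,y)=w_a\Big(\prod_{u\in a^+}x_u\prod_{u\in a^-}(1-y_u)\Big)^{d_a}.
$$
Let $F(x,y)_v$ be the maximum of $f_a(x,y)$ over the half-rules with head $v$, or $0$ if there is none. Then $T(x)=F(x,x)$ extends $T_\P$ to the whole cube. Observe that
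\begin{equation}\label{eq:sub}
f_a(x,y)\le w_a\,x_u\le x_u\qquad\text{for all }u\in a^+.
\end{equation}

In addition to the componentwise order $\le$, we use the \emph{precision order}: $x\preceq y$ if $x_v\le y_v$ on $V_1$ and $x_v\ge y_v$ on $V_2$. It makes $[0,1]^S$ a complete lattice for every $S\subseteq V$, and $T$ is $\preceq$-monotonic.

\subsection{Stable models}

Let $\Gamma(y)$ be the $\le$-least fix-point of $F(\cdot,y)$. By continuity, it is the limit of the iterates of $0$. If $y$ is an interpretation, these are the iterates of $T_{\P_y}$. Hence the stable models are the fix-points of $\Gamma$ that are interpretations.

We have $\Gamma(y)=(G_1(y^2),G_2(y^1))$ for two decreasing self-mappings $G_1,G_2$ of $[0,1]^\Pi$, so $\Gamma$ is $\preceq$-monotonic. Moreover $G_1\le G_2$, because $(\vartheta^1)^\alpha\le(\vartheta^2)^\beta$ and $\gamma\ge\delta$ in each rule. The next lemma is the usual bilattice argument~\cite{Fitting,DMT}.

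\begin{lemma}\label{lem:exist}
The $\preceq$-least fix-point of $\Gamma$ is a stable model of $\P$.
\end{lemma}
\begin{proof}
Let $x$ be this fix-point and $\bar x=(x^2,x^1)$. Then
$$
\Gamma(\bar x)=(G_1(x^1),G_2(x^2))\preceq(G_2(x^1),G_1(x^2))=\bar x.
$$
Therefore $x\preceq\bar x$, which says that $x^1\le x^2$.\qed
\end{proof}

Because of~\eqref{eq:sub}, least fix-points have non-circular derivations. This idea is also known~\cite{Knuth,AP}, and we prove the form that we need.

\begin{lemma}\label{lem:deriv}
Let $y\in[0,1]^V$ and $z=\Gamma(y)$.
\begin{enumerate}
\item[(a)] The set $\{v\mid z_v>0\}$ can be enumerated so that each of its elements $v$ is the head of a half-rule $a$, with $z_v=f_a(z,y)$, whose positive inputs all precede $v$.
\item[(b)] If $\P$ is damped, $z$ is the only fix-point of $F(\cdot,y)$. Consequently, $T$ and $\Gamma$ have the same fix-points.
\end{enumerate}
\end{lemma}
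\begin{proof}
(a) Let $A$ be a maximal subset of $\{v\mid z_v>0\}$ admitting such an enumeration, and suppose that it is proper. Put $\mu=\max_{v\notin A}z_v>0$ and $B=\{v\notin A\mid z_v=\mu\}$. Let $z'$ be equal to $\mu-\varepsilon$ on $B$ and to $z$ elsewhere, for a small $\varepsilon>0$.

Consider a half-rule $a$ with head in $B$. If $f_a(z,y)<\mu$, then $f_a(z',y)\le\mu-\varepsilon$ for small $\varepsilon$. If $f_a(z,y)=\mu$, the maximality of $A$ gives some $u\in a^+\setminus A$. By~\eqref{eq:sub}, $u\in B$ and $f_a(z',y)\le z'_u=\mu-\varepsilon$. For $v\notin B$ we have $F(z',y)_v\le z_v=z'_v$. Thus $F(z',y)\le z'$, which forces $z\le z'$, a contradiction.

(b) Let $z'\ge z$ be a different fix-point. Among the ends with $z'_v>z_v$, choose one with $z'_v$ largest, and write $z'_v=f_a(z',y)$, where $a$ has head $v$. As $f_a(z,y)\le z_v<z'_v$, some $u\in a^+$ has $z'_u>z_u$. Then $w_a<1$ and $z'_v\le w_az'_u<z'_u$, against the choice of $v$.\qed
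\end{proof}

\subsection{Selections}

We will now remove both the maxima and the positive recursion.

\begin{definition}
A \emph{selection} is a family $\sigma=(a_v)_{v\in S}$, with $\emptyset\ne S\subseteq V$, such that:
\begin{enumerate}
\item $a_v$ is a half-rule with head $v$ and non-zero coefficient;
\item $S$ has an enumeration in which the positive inputs of each $a_v$ belong to $S$ and precede $v$.
\end{enumerate}
The mapping $F_\sigma\colon[0,1]^S\to[0,1]^S$ is given by $F_\sigma(x)_v=f_{a_v}(x,x)$, where $x$ is extended by $0$ outside $S$.
\end{definition}

We write $w_v,d_v$ for the coefficient and degree of $a_v$. The \emph{digraph of $\sigma$} has vertex set $S$ and an arc from $u$ to $v$ whenever $u$ is an input of $a_v$. It has no loops, and each of its cycles uses a negative input. The mapping $F_\sigma$ is polynomial and $\preceq$-monotonic.

\begin{proposition}\label{prop:reduce}
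If $\Gamma$ has more than one fix-point, there is a selection $\sigma$ such that $F_\sigma$ has more than one fix-point. If $\P$ is damped, $\sigma$ can be chosen so that all coordinates of all fix-points of $F_\sigma$ are positive.
\end{proposition}
\begin{proof}
Let $x\prec y$ be the extreme fix-points of $\Gamma$. Their componentwise maximum is $z=(y^1,x^2)$, their minimum is $z'=(x^1,y^2)$, and $\Gamma(z')=z$. Lemma~\ref{lem:deriv}(a) gives a selection $\sigma$ on $S=\{v\mid z_v>0\}$ with $z_v=f_{a_v}(z,z')$. Both $x$ and $y$ vanish outside $S$ and are fixed by $T$. Hence
\begin{align*}
F_\sigma(y)_v&=y_v,& F_\sigma(x)_v&\le x_v&&\text{for }v\in S\cap V_1,\\
F_\sigma(x)_v&=x_v,& F_\sigma(y)_v&\le y_v&&\text{for }v\in S\cap V_2.
\end{align*}
That is, $F_\sigma(x)\preceq x\prec y\preceq F_\sigma(y)$ on $S$. By the Knaster--Tarski theorem, $F_\sigma$ has a fix-point below $x$ and another one above $y$.

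Let $\P$ be damped, and let $u\in S$ be a negative input of some $a_v$. If $w_u=1$, then $a_u$ comes from a fact, so $x_u=y_u=1$ and $z_v=f_{a_v}(z,z')=0$, which is false. Thus $w_u<1$, and every fix-point of $F_\sigma$ is smaller than $1$ at every negative input. Induction along the enumeration of $S$ shows that its coordinates are positive.\qed
\end{proof}

\section{On the unicity of stable models}\label{sec:uni}

\subsection{A spectral criterion}

We begin with the notions that appear in the main theorem.

\begin{definition}\label{def:rho}
For a selection $\sigma$ on $S$, let
$$
D_\sigma=\{x\in(0,1)^S\mid x_v<F_\sigma(x)_v\text{ for all }v\in S\}.
$$
For $x\in(0,1)^S$, let $M_\sigma(x)$ be the $S\times S$ matrix with entries
$$
M_\sigma(x)_{vu}=\begin{cases}d_v&\text{if }u\in a_v^+,\\ d_v\,x_u/(1-x_u)&\text{if }u\in a_v^-,\\ 0&\text{otherwise.}\end{cases}
$$
We define $\rho(\P)\in[0,\infty]$ as the supremum of $\spr M_\sigma(x)$ over all selections $\sigma$ and all $x\in D_\sigma$, with $\sup\emptyset=0$.
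\end{definition}

\begin{definition}
Let $\P$ be an ei-program.
\begin{enumerate}
\item A \emph{weakening} of $\P$ is obtained by replacing each weight by a smaller or equal element of $\CI$. In particular, $\P$ is a weakening of itself.
\item The \emph{double} $\widetilde\P$ has $V$ as its set of symbols. For each half-rule $a=(r,e)$ it has a rule $\tilde a$ with the head of $a$ and with the implication and weight of $r$. The body of $\tilde a$ is the product of the symbols in $a^+$ and the negations of the symbols in $a^-$.
\item $\P$ is \emph{signed} if $\Pi$ splits into two classes so that, in each rule, the non-negated body symbols lie in the class of the head and the negated ones lie in the other class.
\end{enumerate}
\end{definition}

The double is always signed. If $\P$ is signed, $\widetilde\P$ consists of two copies of $\P$ on disjoint sets of symbols. Furthermore,
\begin{equation}\label{eq:inv}
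\rho(\Q)\le\rho(\P)\ \text{ for every weakening $\Q$ of $\P$},\qquad \rho(\widetilde\P)=\rho(\P).
\end{equation}
The inequality holds because a selection of $\Q$ is also one of $\P$, with the same matrices, and its set $D_\sigma$ can only grow on passing to $\P$. For the equality, split the ends $((p,e),e')$ of $\widetilde\P$ according to whether $e=e'$. No half-rule links the two parts, and $((p,e),e')\mapsto(p,e')$ identifies the half-rules of each part with those of $\P$.

The plan is to multiply the components of $F_\sigma$ by factors smaller than $1$, to prove unicity for the resulting systems, and to let the factors tend to $1$. For $t\in[0,1]^S$, let $tF_\sigma$ be the mapping with components $t_vF_\sigma(x)_v$. Given a fix-point $x$ of $tF_\sigma$ and a strong component $C$ of the digraph of $\sigma$, the \emph{frozen mapping} is the self-mapping of $[0,1]^C$ obtained by keeping the components in $C$ and fixing the other variables at their values in $x$. Three observations will be used repeatedly.

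\begin{enumerate}
\item[(O1)] Let $E$ be the diagonal matrix with entries $1$ on $V_1$ and $-1$ on $V_2$. If $H$ is $tF_\sigma$ or a frozen mapping, its Jacobian satisfies $DH=E\,|DH|\,E$. In particular, $\spr DH=\spr|DH|$.
\item[(O2)] At a fix-point $x\in(0,1)^S$ of $tF_\sigma$, differentiation gives
$$|D(tF_\sigma)(x)|=\diag(x)\,M_\sigma(x)\diag(x)^{-1}.$$
\item[(O3)] Every fix-point of a frozen mapping extends to a fix-point of $tF_\sigma$. To see this, keep the values of $x$ on the set $U$ of ends outside $C$ from which $C$ can be reached. The equations in $U\cup C$ then hold and involve no other variables. The remaining equations have a solution by Brouwer's theorem.
\end{enumerate}

\begin{lemma}\label{lem:attract}
Let $H$ be as in (O1), let $x$ be a fix-point with $\spr DH(x)<1$, and let $\pi$ be the componentwise projection onto the cube. Then $H\circ\pi$ is a contraction near $x$ for some norm, so $x$ is an isolated fix-point. Moreover, given a neighbourhood of $x$, every continuous self-mapping of the cube that is uniformly close enough to $H$ has a fix-point in it.
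\end{lemma}
\begin{proof}
The vector $\xi=\sum_{j\ge0}|DH(x)|^j\mathbf 1$ is positive, and $|DH(x)|\xi<\xi$ in every coordinate. Consider the norm $\max_v|y_v|/\xi_v$. There is $\kappa<1$ such that $DH$ has operator norm at most $\kappa$ near $x$, and $\pi$ is non-expansive. This gives the first claim. Let $B_\varepsilon$ be the intersection of the cube with the closed ball of radius $\varepsilon$ around $x$. For small $\varepsilon$ we have $H(B_\varepsilon)\subseteq B_{\kappa\varepsilon}$. Hence a self-mapping of the cube close to $H$ sends $B_\varepsilon$ into itself, and Brouwer's theorem applies.\qed
\end{proof}

\begin{lemma}\label{lem:K}
Assume that $\rho(\P)\le1$, and let $\sigma$ be a selection on $S$.
\begin{enumerate}
\item[(a)] For each $t\in(0,1)^S$, the mapping $tF_\sigma$ has exactly one fix-point $z(t)$, and $\spr D(tF_\sigma)(z(t))\le\rho(\P)$.
\item[(b)] There is a non-empty connected set $K$ of fix-points of $F_\sigma$ on which $\spr DF_\sigma\le\rho(\P)$. It contains every fix-point at which $\spr DF_\sigma<1$, and every fix-point whose coordinates are all positive.
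\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x$ be a fix-point of $tF_\sigma$. Then $x_v\le t_v<1$ for all $v$, and so $x_v>0$ by induction along the enumeration. It follows that $x\in D_\sigma$.

We claim that $\spr M_\sigma(x)<1$. We may assume that this number is positive, and then it is attained on a strong component that contains a cycle. That cycle uses a negative input. As $D_\sigma$ is open, $\lambda x\in D_\sigma$ for some $\lambda>1$. Passing from $x$ to $\lambda x$ decreases no entry of the corresponding irreducible block and increases at least one. Therefore
$$\spr M_\sigma(x)<\spr M_\sigma(\lambda x)\le1.$$
By (O1), (O2) and Lemma~\ref{lem:attract}, the degree argument of Section~\ref{sec:prel} applies to $(tF_\sigma)\circ\pi$. This proves unicity. The bound follows from (O2) and $z(t)\in D_\sigma$.

(b) The mapping $t\mapsto z(t)$ has a closed graph and takes values in a compact set, so it is continuous. Put
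$$
K=\bigcap_{0<\varepsilon<1}\overline{\{z(t)\mid t\in(1-\varepsilon,1)^S\}}.
$$
This is a nested intersection of non-empty compact connected sets, so it is non-empty and connected. Its points are the limits of sequences $z(t_j)$ with $t_j\to\mathbf 1$. They are therefore fixed by $F_\sigma$ and satisfy $\spr DF_\sigma\le\rho(\P)$. By Lemma~\ref{lem:attract} and (a), $K$ contains every fix-point with $\spr DF_\sigma<1$.

Finally, let $x$ be a fix-point with positive coordinates. Along the enumeration, choose numbers $n_v>d_v\sum_{u\in a_v^+}n_u$, which are all positive. For $0<\lambda<1$, define $y\in(0,1)^S$ by $y_v=\lambda^{n_v}x_v$. Since $1-y_u\ge1-x_u$ for all $u$,
$$
F_\sigma(y)_v\ge\lambda^{d_v\sum_{u\in a_v^+}n_u}\,x_v>y_v.
$$
Thus $y=z(t)$, where $t_v=y_v/F_\sigma(y)_v\in(0,1)$. When $\lambda\to1$, we have $y\to x$ and $t\to\mathbf 1$. Hence $x\in K$.\qed
\end{proof}

The next proposition places no restriction on the weights, so the fix-points may lie on the boundary of the cube.

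\begin{proposition}\label{prop:sub}
If $\rho(\P)<1$, then $F_\sigma$ has exactly one fix-point for every selection $\sigma$.
\end{proposition}
\begin{proof}
Let $x$ be a fix-point and $A=\{v\in S\mid x_v>0\}$. For $\theta\in[0,1]$, let $t^\theta$ be equal to $1$ on $A$ and to $\theta$ elsewhere. Then $x$ is fixed by $t^\theta F_\sigma$, and $\varphi(\theta)=\spr D(t^\theta F_\sigma)(x)$ is continuous in $\theta$.

For $\theta=0$, the rows outside $A$ vanish. If $A$ is empty, $\varphi(0)=0$. Otherwise, the restriction $\sigma|_A$ is a selection, $x|_A$ is a positive fix-point of $F_{\sigma|_A}$, and $\varphi(0)=\spr DF_{\sigma|_A}(x|_A)$. By Lemma~\ref{lem:K}(b), $\varphi(0)\le\rho(\P)$ in both cases.

Suppose that $\varphi(\theta)<1$. By Lemma~\ref{lem:attract}, $z(t)\to x$ when $t\to t^\theta$ within $(0,1)^S$. Lemma~\ref{lem:K}(a) then gives $\varphi(\theta)\le\rho(\P)$. Hence $\varphi$ takes no value in the interval $(\rho(\P),1)$, and by continuity $\varphi(1)\le\rho(\P)<1$.

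Consequently, every fix-point of $F_\sigma$ is isolated and belongs to the connected set $K$. So there is only one.\qed
\end{proof}

The critical value $\rho(\P)=1$ requires a different argument. The use of analyticity to exclude ordered arcs of fix-points comes from the theory of monotone dynamical systems~\cite{JY,Hirsch}.

\begin{proposition}\label{prop:crit}
Let $\P$ be damped with $\rho(\P)\le1$, and let $\sigma$ be a selection such that all fix-points of $F_\sigma$ have positive coordinates. Then $F_\sigma$ has exactly one fix-point.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:K}(b), the set of fix-points is the connected set $K$. Suppose that it has more than one point. Choose a strong component $C$ such that the projection $K_C$ of $K$ on $[0,1]^C$ has more than one point, while each coordinate outside $C$ from which $C$ can be reached is constant on $K$. All points of $K$ then give the same frozen mapping $H$. By (O3), its set of fix-points is $K_C$. This set is connected, so it has no isolated point.

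The mapping $H$ is not constant, so $|C|\ge2$, and no $a_v$ with $v\in C$ comes from a fact. Since $\P$ is damped, $K_C\subseteq(0,1)^C$. Let $y$ be the $\preceq$-greatest fix-point of $H$. If $u\in C$ is an input of $a_v$, with $v\in C$, the corresponding entry of $|DH(y)|$ is $d_vy_v/y_u$ or $d_vy_v/(1-y_u)$. Hence $|DH(y)|$ is irreducible. Its spectral radius is at most $1$ by Lemma~\ref{lem:K}(b), and at least $1$ by Lemma~\ref{lem:attract}. Let $\xi$ be its positive eigenvector and $\zeta=E\xi$, so that $DH(y)\zeta=\zeta$.

Fix $v\in C$. Deleting the row and the column $v$ from $DH(y)$ leaves a matrix of spectral radius smaller than $1$. By the analytic implicit function theorem, the solutions near $y$ of the equations $H(x)_u=x_u$, for $u\ne v$, form an analytic curve $x(s)$ with $x(s)_v=y_v+s\zeta_v$. The linearized equations determine $x'(0)$ from its coordinate $v$, so $x'(0)=\zeta$.

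Since $y$ is not isolated in $K_C$, the analytic function $H(x(s))_v-x(s)_v$ has a non-isolated zero at $s=0$. It therefore vanishes near $0$. For small $s>0$, the point $x(s)=y+sE\xi+o(s)$ is then a fix-point with $y\prec x(s)$. This contradicts the choice of $y$.\qed
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{th:main}
Let $\P$ be an ei-program.
\begin{enumerate}
\item[(a)] Suppose that $\rho(\P)<1$, or that $\P$ is damped and $\rho(\P)\le1$. Then every weakening $\Q$ of $\P$ or of $\widetilde\P$ has exactly one stable model. If $\Q$ is damped, the iterates of $T_\Q$ converge to it from every interpretation.
\item[(b)] Suppose that $\rho(\P)>1$. Then some damped weakening of $\widetilde\P$ has more than one stable model. If $\P$ is signed, so does some damped weakening of $\P$.
\end{enumerate}
In particular, a damped program satisfies $\rho(\P)\le1$ if and only if all weakenings of $\P$ and of $\widetilde\P$ have exactly one stable model. If it is also signed, the double can be omitted.
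\end{theorem}
\begin{proof}
(a) Weakenings and doubles of damped programs are damped. By~\eqref{eq:inv}, it is enough to treat $\Q=\P$. Propositions~\ref{prop:reduce}, \ref{prop:sub} and~\ref{prop:crit} show that $\Gamma$ has only one fix-point, and Lemma~\ref{lem:exist} shows that it is a stable model.

If $\P$ is damped, this point is also the only fix-point of $T$, by Lemma~\ref{lem:deriv}(b). The orbits under $T$ of the $\preceq$-least and the $\preceq$-greatest elements of the cube are monotonic, so by continuity both converge to it. Every other orbit lies between these two.

(b) Choose $\sigma$ and $x\in D_\sigma$ with $\lambda=\spr M_\sigma(x)>1$. Put $t_v=x_v/F_\sigma(x)_v\in(0,1)$, so that $x$ is fixed by $tF_\sigma$. Let $C$ be a strong component whose block has spectral radius $\lambda$, and let $H$ be the frozen mapping. By (O1) and (O2), there is a positive vector $\xi$ with $DH(x|_C)E\xi=\lambda E\xi$. For small $\varepsilon>0$,
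$$
H(x|_C+\varepsilon E\xi)=x|_C+\varepsilon\lambda E\xi+o(\varepsilon)\succeq x|_C+\varepsilon E\xi .
$$
By the Knaster--Tarski theorem, $H$ has a fix-point other than $x|_C$. By (O3), $tF_\sigma$ has at least two fix-points.

It remains to realize them as stable models. Define a damped weakening $\Q$ of $\widetilde\P$ as follows, where $\alpha,\beta,\delta$ are the exponents of the rule concerned.
\begin{itemize}
\item For $v\in S\cap V_1$, the rule $\tilde a_v$ has weight $[\nu_v,\nu_v]$, where $\nu_v^\alpha=t_vw_v$.
\item For $v\in S\cap V_2$, the rule $\tilde a_v$ has weight $[0,\nu_v]$, where $\nu_v^\beta=t_vw_v$.
\item Every other rule has weight $[0,0]$.
\end{itemize}
Along the enumeration, put $b_v=\nu_v^\beta\prod_{u\in a_v^+}b_u^\delta$ for $v\in S\cap V_1$. Let $z$ be a fix-point of $tF_\sigma$. By induction, $z_v\le b_v$ on $S\cap V_1$. We can therefore define an interpretation by
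$$
I_z(v)=\begin{cases}[z_v,b_v]&\text{if }v\in S\cap V_1,\\ [0,z_v]&\text{if }v\in S\cap V_2,\\ [0,0]&\text{if }v\notin S.\end{cases}
$$
Extend $z$ by $0$ outside $S$. A literal $\neg u$ has the value $[1-z_u,1]$ if $u\in V_2$, and it has upper endpoint $1-z_u$ if $u\in V_1$. Thus the equation $T_\Q(I_z)=I_z$ reduces to $z=tF_\sigma(z)$ and to the definition of $b$. By Lemma~\ref{lem:deriv}(b), $I_z$ is a stable model of $\Q$. Different fix-points $z$ give different models.

If $\P$ is signed, $\Q$ is a disjoint union of copies of two damped weakenings of $\P$. Its stable models are the pairs of stable models of these, so one of them has more than one.\qed
\end{proof}

Consider any sufficient condition for unicity that is inherited by weakenings and doubles. By part (b), it implies $\rho(\P)\le1$. Hence, among damped programs, $\rho(\P)\le1$ is the weakest condition of this kind.

\begin{example}
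Damping cannot be dropped at the critical value. Consider the rules $p\leftarrow\neg q$ and $q\leftarrow\neg p$, with weight $[1,1]$ and all exponents $1$. Each cycle of a selection has two ends, whose values on $D_\sigma$ are constrained by $x+y<1$. Its block has spectral radius $\sqrt{xy/((1-x)(1-y))}$, so $\rho(\P)=1$. However, every $I$ with $I(q)=\neg I(p)$ is a stable model.\qed
\end{example}

\begin{remark}
A product program on $[0,1]$, as in~\cite{MO}, can be read as an ei-program with weights $[\vartheta,\vartheta]$ and all exponents $1$. Then $G_1=G_2$, and the stable models on $[0,1]$ are the fix-points of $G_1$. If $\Gamma$ has only one fix-point, symmetry shows that it has the form $(x,x)$. Thus the hypotheses of Theorem~\ref{th:main}(a), and the tests below, also give exactly one stable model on $[0,1]$.
\end{remark}

\subsection{Explicit conditions on the rules}

Our next aim is to bound $\rho(\P)$ directly from the rules. We will measure the perturbation of each variable on a scale that depends on its value. This is the potential method used in the study of spin systems, see for instance~\cite{LLY}.

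For an integer $m\ge2$ and $\omega\in[0,1]$, let $s_m(\omega)$ be the solution $s\in[0,1]$ of
$$
s\Big(\frac{m-s}{m-1}\Big)^{m-1}=\omega .
$$
The left side increases strictly from $0$ to $1$, since its logarithmic derivative is $m(1-s)/(s(m-s))$. Hence $s_m$ is well defined and increasing. We also put $s_1(\omega)=\omega$. For example, $s_2(\omega)=1-\sqrt{1-\omega}$.

\begin{lemma}\label{lem:ineq}
Let $k,d$ be positive integers, $m=dk$, $\omega\in[0,1]$ and $y_1,\dots,y_k\ge0$. Put $L=\sum_iy_i$ and $R=\prod_i(1+y_i^2)$. Then
$$
\omega\,d^2L^2\le m\,s_m(\omega)\,(R^d-\omega).
$$
\end{lemma}
\begin{proof}
The case $m=1$ is immediate. Let $m\ge2$, $s=s_m(\omega)$ and $Y=(1-s)/(m-1)$. Then $\omega=s(1+Y)^{m-1}$ and $0\le(k-1)Y\le1$. We first show that
\begin{equation}\label{eq:tangent}
R\ge(1+Y)^{k-1}\Big(1+Y-kY+\frac{L^2}{k}\Big).
\end{equation}
Suppose that $j$ of the numbers $y_i$ satisfy $y_i^2\ge Y$ and have mean $b$, and that the other $l=k-j$ have mean $c$. The mean of an empty group is taken to be $\sqrt Y$. Put $A=j(b^2-Y)$ and $B=l(c^2-Y)$. Both $1+Y+A$ and $1+Y+B$ are non-negative.

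Write $1+y_i^2=(1+Y)(1+e_i)$. Within each group the numbers $e_i>-1$ have the same sign, so $\prod(1+e_i)\ge1+\sum e_i$. The mean of the squares is at least the square of the mean, and therefore
$$
R\ge(1+Y)^{k-2}(1+Y+A)(1+Y+B).
$$
Direct expansion gives
$$
A+B=\frac{L^2}{k}-kY+\frac{jl}{k}(b-c)^2,\qquad AB=jl\big((bc-Y)^2-Y(b-c)^2\big).
$$
Hence $(1+Y+A)(1+Y+B)$ is at least
$$
(1+Y)\Big(1+Y-kY+\frac{L^2}{k}\Big)+jl(b-c)^2\Big(\frac{1+Y}{k}-Y\Big).
$$
The last term is non-negative, which proves~\eqref{eq:tangent}.

Now let $R_0=(1+Y)^k$. By convexity and~\eqref{eq:tangent},
$$
R^d\ge R_0^d+dR_0^{d-1}(R-R_0)\ge(1+Y)^{m-1}\Big(s+\frac{d^2L^2}{m}\Big).
$$
Multiplying by $ms$ gives the statement.\qed
\end{proof}

Condition~\eqref{eq:CLM} takes advantage of upper bounds on the positive literals. The following definition allows any consistent family of such bounds.

\begin{definition}
A \emph{cap} is a vector $c\in[0,1]^V$ such that, for every half-rule $a$ with head $v$,
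$$
W_a:=w_a\prod_{u\in a^+}c_u^{d_a}\le c_v.
$$
Suppose that $a$ has $k\ge1$ inputs and $W_a>0$. Put $m=d_ak$, let $c_a$ be the minimum of $\{1\}\cup\{c_u\mid u\in a^+\}$, and let
$$
\Lambda_a=d_aW_a\Big(\sum_{u\in a^+}\frac1{c_u}+|a^-|\Big),\qquad
\Theta_a=\frac{c_v}{c_a}\,m\,s_m\Big(\frac{W_a}{c_v}\Big).
$$
The \emph{gain} of $a$ is $g_a=\min\{\Lambda_a,\Theta_a\}$. All other half-rules have gain $0$.
\end{definition}

The constant vector $\mathbf 1$ is a cap, and so is the vector $c_{(q,e)}=\vartheta^e_q$. The \emph{dependency graph} of $\P$ has vertex set $V$. For each half-rule $a$ and each input $u$ of $a$, it has an arc with gain $g_a$ from $u$ to the head of $a$. This arc is \emph{negative} if $u\in a^-$.

\begin{theorem}\label{th:gain}
Let $\P$ be an ei-program with a cap $c$. Suppose that the product of the gains is at most $1$ along every simple cycle of the dependency graph that contains a negative arc. Then $\rho(\P)\le1$. If all these products are smaller than $1$, then $\rho(\P)<1$. Consequently, $\P$ has exactly one stable model in the second case, and also in the first case if it is damped.
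\end{theorem}
\begin{proof}
Let $\sigma$ be a selection on $S$, $x\in D_\sigma$ and $M=M_\sigma(x)$. Induction along the enumeration gives $0<x_v<W_{a_v}\le c_v$ for all $v\in S$. So the numbers $\xi_v=\sqrt{1/x_v-1/c_v}$ are positive. We claim that
\begin{equation}\label{eq:row}
(M\xi)_v\le\sqrt{g_{a_v}}\;\xi_v\qquad\text{for all }v\in S.
\end{equation}
This is clear if $a=a_v$ has no inputs. Otherwise, write $d=d_a$, $W=W_a$ and $\omega=W/c_v$. Put $y_u=\sqrt{c_u/x_u-1}$ for $u\in a^+$ and $y_u=\sqrt{x_u/(1-x_u)}$ for $u\in a^-$, where $x_u=0$ outside $S$. Let $L$ and $R$ be as in Lemma~\ref{lem:ineq}. Then $x_v<F_\sigma(x)_v=WR^{-d}$, and so
$$
\xi_v^2>\frac{R^d-\omega}{W}.
$$
We have $\xi_u=y_u/\sqrt{c_u}$ for $u\in a^+$, and $\xi_ux_u/(1-x_u)\le y_u$ for $u\in a^-\cap S$. Hence
$$
(M\xi)_v\le d\Big(\sum_{u\in a^+}\frac{y_u}{\sqrt{c_u}}+\sum_{u\in a^-}y_u\Big).
$$
On the one hand, the Cauchy--Schwarz inequality yields
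$$
(M\xi)_v^2\le\frac{\Lambda_a}{W}\,d\sum_uy_u^2\le\Lambda_a\frac{R^d-1}{W}\le\Lambda_a\xi_v^2 .
$$
On the other hand, Lemma~\ref{lem:ineq} yields
$$
(M\xi)_v^2\le\frac{d^2L^2}{c_a}\le\frac{m\,s_m(\omega)(R^d-\omega)}{c_a\,\omega}=\Theta_a\frac{R^d-\omega}{W}\le\Theta_a\xi_v^2 .
$$
This proves~\eqref{eq:row}.

We pass from rows to cycles as in Brualdi's theorem~\cite{Brualdi}. Suppose that $\lambda=\spr M>0$, and write a non-negative eigenvector for $\lambda$ as $(\xi_v\eta_v)_{v\in S}$. If $\eta_v>0$, then $a_v$ has an input in $S$. Let $u$ be one with $\eta_u$ largest. By~\eqref{eq:row}, $\lambda\eta_v\le\sqrt{g_{a_v}}\,\eta_u$, and in particular $\eta_u>0$. Repeating this step, we reach a simple cycle $Z$ of the digraph of $\sigma$. Multiplying the inequalities along it gives
$$
\lambda^{2|Z|}\le\prod_{v\in Z}g_{a_v}.
$$
The cycle $Z$ contains a negative arc. Since there are finitely many simple cycles, both bounds on $\rho(\P)$ follow. The last assertion comes from Theorem~\ref{th:main}.\qed
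\end{proof}

Using only $\Lambda_a$, one arc at a time, we obtain a corrected form of the unicity theorem of~\cite{CLM}.

\begin{corollary}\label{cor:CLM}
If every rule of an ei-program satisfies $\lambda_r^1<1$ and $\lambda_r^2<1$, then $\rho(\P)<1$ and the stable model is unique. For a rule with $\gamma=\delta$, the first inequality follows from the second.
\end{corollary}
\begin{proof}
Take the cap $c_{(q,e)}=\vartheta^e_q$. For $a=(r,e)$, either $g_a=0$ or $\Lambda_a=\lambda^e_r$. So all gains are smaller than $1$. If $\gamma=\delta$, then $\lambda^1_r\le\lambda^2_r$ term by term.\qed
\end{proof}

The proof in~\cite{CLM} uses $\lambda^1_r\le\lambda^2_r$ also when $\gamma>\delta$. In that case the inequality may fail, and so may the conclusion.

\begin{example}\label{ex:counter}
Consider the damped program
$$
\langle p\leftarrow^{1,2}_{1,2}\neg q;\ [0,0.4]\rangle,\qquad
\langle q\leftarrow^{1,10}_{1,1}\neg p;\ [0.99,0.99]\rangle .
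$$
The values of $\lambda_r^2$ are $0.8$ and $0.99$, so~\eqref{eq:CLM} holds. The interpretation given by $I(p)=[0,y]$ and $I(q)=[0.99(1-y)^{10},0.99]$ is a stable model whenever
$$
y=\varphi(y):=0.4\big(1-0.99(1-y)^{10}\big)^2 .
$$
We have $\varphi(0)>0$, $\varphi(0.01)\le0.4\cdot0.11^2<0.01$, $\varphi(0.2)>0.4\cdot0.89^2>0.2$ and $\varphi(1)<1$. Hence there are at least three stable models.\qed
\end{example}

Using only $\Theta_a$, we obtain a test that looks at each rule in isolation. It involves the constant
$$
\tau(m)=\frac{(m+1)^{m-1}}{m^m}=\frac1m\Big(1+\frac1m\Big)^{m-1},
$$
which is the critical value of the scalar recursion in~\cite{HM}. Its first values are $1$, $3/4$, $16/27$ and $125/256$, and $m\tau(m)$ tends to Euler's number. For a negative body of length $k$, condition~\eqref{eq:CLM} reads $(\vartheta^2)^\beta<1/(\delta k)$.

\begin{corollary}\label{cor:threshold}
Let $\P$ be a damped ei-program in which every rule~\eqref{eq:rule} with $k\ge1$ satisfies
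$$
(\vartheta^1)^\alpha\le\tau(\gamma k)\qquad\text{and}\qquad(\vartheta^2)^\beta\le\tau(\delta k).
$$
Then $\P$ has exactly one stable model, and the iterates of $T_\P$ converge to it from every interpretation.
\end{corollary}
\begin{proof}
Substitution shows that $s_m(\tau(m))=1/m$. For the cap $\mathbf 1$, all gains are therefore at most $1$. Apply Theorems~\ref{th:gain} and~\ref{th:main}.\qed
\end{proof}

For rules with $\gamma=\delta$, this bound cannot be raised for any length or any pattern of signs in the body, as the next example shows.

\begin{example}
Let $0\le h\le k$, $m=dk\ge2$ and $\tau(m)<w<1$. Choose $\eta\in(0,1)$ with $w'=w\eta^{dh}>\tau(m)$. For $i\in\{1,2\}$, $j\le k$ and $l\le h$, consider the rules
\begin{gather*}
\langle p_{i,j}\leftarrow^{1,d}_{1,d} q_{i,1}*\cdots*q_{i,h}*\neg p_{3-i,h+1}*\cdots*\neg p_{3-i,k};\ [w,w]\rangle,\\
\langle q_{i,l}\leftarrow^{1,1}_{1,1}\neg p_{3-i,l};\ [\eta,\eta]\rangle .
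\end{gather*}
The program is damped, and the rules of the second kind satisfy the bounds of Corollary~\ref{cor:threshold}. Put $\varphi(x)=w'(1-x)^m$. Each fix-point $x$ of $\varphi\circ\varphi$ determines a fix-point of $T_\P$ with $I(p_{1,j})=[x,x]$ and $I(p_{2,j})=[\varphi(x),\varphi(x)]$. It is a stable model by Lemma~\ref{lem:deriv}(b).

Since $w'>\tau(m)$, the fix-point $x_0$ of $\varphi$ exceeds $1/(m+1)$. Thus $|\varphi'(x_0)|=mx_0/(1-x_0)>1$, and $\varphi(\varphi(x))<x$ just below $x_0$. As $\varphi(\varphi(0))>0$, the mapping $\varphi\circ\varphi$ has a second fix-point. So the stable model is not unique.\qed
\end{example}

Theorem~\ref{th:gain} also applies where both corollaries fail.

\begin{example}
With all exponents equal to $1$, consider
\begin{align*}
r_1&:\ \langle p\leftarrow\neg q*\neg s;\ [0.9,0.96]\rangle,\\
r_2&:\ \langle q\leftarrow\neg p*\neg s;\ [0.5,0.51]\rangle,\\
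r_3&:\ \langle s\leftarrow q*\neg p;\ [0.5,0.51]\rangle .
\end{align*}
Here $\lambda^2_{r_1}=1.92$, $\lambda^2_{r_2}=1.02$ and $0.96>\tau(2)$. For the cap $\mathbf 1$, the gains of $r_1$ are at most $2s_2(0.96)=1.6$, and the other gains are at most $2s_2(0.51)=0.6$. In a cycle, each arc of $r_1$ is followed by an arc of another rule. Since $1.6\cdot0.6<1$, there is exactly one stable model.\qed
\end{example}

\subsection{Complexity of the criterion}

Theorem~\ref{th:gain} gives only a sufficient test for $\rho(\P)\le1$. Our last result shows that no polynomial-time test is exact, unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop:hard}
For damped ei-programs with rational weights written in binary, it is coNP-hard to decide whether $\rho(\P)\le1$. It is also coNP-hard to decide whether all weakenings of $\P$ have exactly one stable model. Both statements hold for bodies with one literal and exponents at most $8$.
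\end{proposition}
\begin{proof}
Consider a loopless digraph with vertices $p_1,\dots,p_n$, where $n\ge3$ and no arc enters $p_1$. It is NP-complete to decide whether it has a Hamiltonian path from $p_1$ to $p_n$~\cite{GJ}. Put $N=8^{n-1}$ and $\eta=1-1/(10N)$, and let $o$ be a new symbol. The program $\P$ has a rule $\langle p_j\leftarrow^{1,8}_{1,8}p_i;[\eta,\eta]\rangle$ for each arc $(p_i,p_j)$, together with
$$
\langle o\leftarrow^{1,1}_{1,1}p_n;\ [4/N,4/N]\rangle,\qquad
\langle p_1\leftarrow^{1,1}_{1,1}\neg o;\ [\eta,\eta]\rangle .
$$
It is damped and has polynomial size.

Each row of a matrix $M_\sigma(x)$ has at most one non-zero entry. Hence $\spr M_\sigma(x)>1$ if and only if the product of the entries along some cycle exceeds $1$. A cycle of a selection uses both negative arcs. It also uses two simple paths from $p_1$ to $p_n$, one in each $V_e$, of lengths $\ell_1$ and $\ell_2$. The product of its entries is
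\begin{equation}\label{eq:cycle}
\prod_{e=1}^2 8^{\ell_e}\,\frac{x_{(o,e)}}{1-x_{(o,e)}} .
\end{equation}
On $D_\sigma$ we have $x_{(o,e)}<4/N$. If there is no Hamiltonian path from $p_1$ to $p_n$, then $8^{\ell_e}\le N/8$, and each factor is at most $N/(2(N-4))<1$. So $\rho(\P)\le1$.

If there is such a path, select both half-rules of each of its rules and of the two extra rules. Put $x_{(o,e)}=1/N$ and evaluate the selected half-rules successively from $p_1$ to $p_n$. This gives
$$
x_{(p_n,e)}\ge\eta^{2N}(1-1/N)^N\ge\frac45\cdot\frac13,
$$
and hence $F_\sigma(x)_{(o,e)}\ge16/(15N)>x_{(o,e)}$. If each successive evaluation is multiplied by a factor slightly below $1$, the strict inequality at $(o,e)$ persists and we obtain a point of $D_\sigma$. There~\eqref{eq:cycle} equals $(N/(N-1))^2>1$, so $\rho(\P)>1$.

For the second problem, use $\widetilde\P$. It is damped and signed, and $\rho(\widetilde\P)=\rho(\P)$. By Theorem~\ref{th:main}, all its weakenings have exactly one stable model if and only if $\rho(\P)\le1$.\qed
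\end{proof}

\section{Conclusions and future work}\label{sec:concl}

For damped ei-programs, the inequality $\rho(\P)\le1$ characterizes the unicity of stable models under weakening and doubling, and it guarantees that iterating $T_\P$ converges to the stable model. The strict inequality gives unicity for arbitrary weights. The criterion is coNP-hard to decide, but it yields an explicit test that corrects and extends the unicity theorem of~\cite{CLM}.

The characterization concerns a program together with its weakenings: when $\rho(\P)>1$, Theorem~\ref{th:main} makes no claim about the number of stable models of $\P$ itself. Two cases are also left open. The first is that of programs with $\rho(\P)=1$ that are not damped. The second is an exact criterion for the weakenings of a program that is not signed, without passing to its double. It would also be interesting to replace the product in the bodies by other analytic conjunctors.

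\end{document}
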